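# A Short Convergence Proof for Corrected Bush–Mosteller Learning in $N$-Person Repeated Games With Individual Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—The almost sure convergence theorem of Poznyak and Najim for learning in repeated constrained games is reconsidered. As printed, the theorem is false: its normalization can drive the players to uniform play whatever the payoffs, and its assumptions admit games without an equilibrium. A corrected version is proved, in which the normalization has a threshold and the projection-free Bush–Mosteller update is retained. The game is diagonal concave, observations are bounded, Slater's condition holds, and each player's expected constraints depend only on that player's action. The players use a common effective step, square-summable correction factors, and a growing bound on the multipliers. The original conclusion is obtained with no additional restriction on the regularization schedule. The proof replaces the path of regularized equilibria by one of its chords. This removes the estimate of the path's increments on which the original argument rests.

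**Index Terms**—Bush–Mosteller scheme, constrained game, learning automata, Tikhonov regularization.

## I. INTRODUCTION

Regularization is a standard way to make payoff-based learning converge in monotone games. A quadratic term of weight $\delta_n$ is added to the costs, a floor $\varepsilon_n$ is placed under the probabilities, and both tend to zero. Poznyak and Najim [1] combined this device with Lagrange multipliers and the Bush–Mosteller scheme, in order to avoid the projection used in [2]. Their main result [1, Th. 17] asserts that the strategies and multipliers approach the current regularized equilibrium with probability one.

Two kinds of argument are relevant to such results.

1) *Tracking arguments* bound the displacement of the regularized equilibrium between stages. An elementary bound of order $|\delta_{n+1}-\delta_n|/\delta_n$ is used in [4]–[7]. The closest of these works is that of Tatarenko and Kamgarpour [6]. With $\alpha_n$ denoting the step, it requires $\varepsilon_n/\delta_n\to0$ and $\sum_n|\delta_{n+1}-\delta_n|^2/(\alpha_n\delta_n^3)<\infty$. Both conditions fail for the schedule recommended in [1]. To cover that schedule, [1] relies on a sharper bound without the factor $1/\delta_n$ [1, Lemma 16], and refers to the monograph [3] for the method of proof.

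2) *Arguments without tracking* are known for continuous-time dynamics with a fixed monotone operator. See Cominetti, Peypouquet, and Sorin [8].

### A. Motivation

Our aim is to cover all the regularization schedules of [1] without the sharper bound. We compare the players with a point on a straight segment, which joins an exact equilibrium to an equilibrium with a small *fixed* regularization weight. This point is affine in $\delta_n$, so its increments in $\delta_n$ need no analysis. Averaging the equilibrium conditions at the two ends shows that it is accurate enough.

The statement itself must first be corrected.

*Example 1 (Dominant Actions):* Each player has two actions and receives $1$ for the first and $0$ for the second. The only constraint is $0\le1$. In equilibrium everyone plays the first action. Under the printed procedure of [1], with parameters satisfying its Theorem 17, every strategy tends to $(1/2,1/2)$. This is proved in Section VII.

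### B. Discussion of Assumptions and Restrictions

The printed theorem therefore cannot be proved. The theorem proved here differs from it in three respects.

1) *Normalization.* Formulas [1, (31), (32)] are replaced by (12) below. The updates of the probabilities and multipliers keep their form.

2) *Constraints.* A player's expected constraints depend only on that player's action, as in the simulation of [1]. The model of [1] allows arbitrary dependence, but the conclusion can then fail under every normalization (Example 11).

3) *Parameters.* The multiplier step is common to all players, as in [1, (35)]. The bound on the multipliers grows, as in [1, (45)]. The correction factors are square summable, as in [1, (47)]. The printed statement does not clearly impose these requirements, and none can simply be omitted (Remark 12).

No lemma of [1] or [3] is assumed. We use three outside facts: the solvability of strongly monotone variational inequalities, the Arzelà–Ascoli theorem, and the convergence of $L^2$-bounded martingales. Besides [1, Lemma 16], the proof dispenses with invariance of the $\varepsilon_n$-simplex and with the Robbins–Siegmund theorem.

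The regularized Lagrange function and the quadratic Lyapunov function come from [1]. Charging no loss to actions of small probability is an idea from bandit learning [9], and we use it as an exact penalty in the sense of [10]. We have not found the chord comparison in earlier work on regularized learning.

### C. Structure of the Paper

Sections II and III describe the game. Section IV constructs the chord. The algorithm and the main theorem follow in Sections V and VI. Section VII contains the counterexamples, which are not needed for the proof.

## II. THE REPEATED CONSTRAINED GAME

Player $k=\overline{1,N}$ has $N_k\ge2$ actions and $M_k$ constraints. Let $\mathcal F_{n-1}$ be the history before stage $n$, and write $E_n:=E\{\cdot\mid\mathcal F_{n-1}\}$. Given this history, the players independently draw actions $i_n^k$ from distributions $p_n^k$ in the simplexes $S^{N_k}$. Player $k$ then observes a payoff $\xi_n^k$ and constraint values $\eta_n^{k,l}$, $l=\overline{1,M_k}$.

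*Assumption A1:* Given $\mathcal F_{n-1}$ and the actions $(i_1,\dots,i_N)$, the means of $\xi_n^k$ and $\eta_n^{k,l}$ are constants $v^k_{i_1,\dots,i_N}$ and $q^{k,l}_{i_1,\dots,i_N}$.

*Assumption A2:* There are positive constants with $|\xi_n^k|\le\sigma^k$ and $|\eta_n^{k,l}|\le\sigma^{k,l}$ almost surely.

Let $V^k(p)$ and $Q^{k,l}(p)$ be the multilinear extensions of these means to profiles $p=(p^1,\dots,p^N)$. Given bounds $b^{k,l}$, a profile is *admissible* if $Q^{k,l}(p)\le b^{k,l}$ for all $k,l$. An admissible profile is a *Nash equilibrium* if no player gains by a unilateral change that respects that player's constraints.

*Assumption A3 (Slater's Condition):* Some profile $\hat p$ satisfies all the constraints strictly. By a small perturbation, we take all its entries positive.

*Assumption A4 (Individual Constraints):* The mean $q^{k,l}_{i_1,\dots,i_N}$ depends only on $i_k$. Thus $Q^{k,l}(p)=(q^{k,l})^Tp^k$ for a vector $q^{k,l}\in R^{N_k}$.

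## III. DIAGONAL CONCAVITY

As in [1], the game is called *diagonal concave* if there are weights $r_k>0$ such that, for all admissible $p,\tilde p$,

$$
W_r(p,\tilde p):=\sum_{k=1}^N r_k\big[V^k(\tilde p^k,p^{-k})-V^k(p)+V^k(p^k,\tilde p^{-k})-V^k(\tilde p)\big]\le0. \tag{1}
$$

This property and A1–A4 are assumed through Section VI.

A *state* $z=(p^k,\lambda^k)_{k=1}^N$ is a point of $Z:=\prod_k(S^{N_k}\times R_+^{M_k})$. We use the inner product $\langle z,y\rangle:=\sum_kr_k(z^k)^Ty^k$ and its norm. Define the polynomial map $F$ by

$$
F^k(z):=\Big(-\nabla_{p^k}V^k(p)+\sum_l\lambda^{k,l}q^{k,l},\ \ \big(b^{k,l}-Q^{k,l}(p)\big)_l\Big). \tag{2}
$$

*Lemma 2:* For all $z,\tilde z\in Z$,

$$
\langle F(z)-F(\tilde z),z-\tilde z\rangle=0. \tag{3}
$$

*Proof:* By A4 the terms containing multipliers cancel, and the left side equals $W_r(p,\tilde p)$. We repeat the exchange argument of [2] and [1, Lemma 13].

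Let $p,\tilde p$ be admissible. For each subset of the players, exchange their strategies between $p$ and $\tilde p$. The resulting $2^N$ pairs are admissible by A4. In the sum of $W_r$ over these pairs, each value of $V^k$ occurs equally often with either sign. The sum is therefore zero, and by (1) so is every term. By A3, the polynomial $W_r$ thus vanishes on a nonempty relatively open set of pairs of profiles, and hence on all pairs. ■

## IV. REGULARIZED EQUILIBRIA

### A. Regularized Lagrange Function

We identify $\varepsilon=(\varepsilon^1,\dots,\varepsilon^N)$ with the vector that has $\varepsilon^k$ in each probability coordinate of player $k$ and $0$ in each multiplier coordinate. For $0\le\varepsilon^k<1/N_k$, put $Z_\varepsilon:=\{z\in Z:z\ge\varepsilon\}$.

For $\delta>0$, the *regularized equilibrium* $z(\varepsilon,\delta)$ of [1] is the state in $Z_\varepsilon$ at which each $p^k$ maximizes, and each $\lambda^k$ minimizes,

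$$
V^k(p)-\frac\delta2(p^k)^Tp^k+\frac\delta2(\lambda^k)^T\lambda^k-\sum_l\lambda^{k,l}\big[Q^{k,l}(p)-b^{k,l}\big]. \tag{4}
$$

Equivalently, $y=z(\varepsilon,\delta)$ is the point of $Z_\varepsilon$ satisfying

$$
\langle F(y)+\delta y,z-y\rangle\ge0\qquad\text{for all }z\in Z_\varepsilon. \tag{5}
$$

A variational inequality with a continuous strongly monotone map on a nonempty closed convex set has exactly one solution [11, Th. 2.3.3(b)]. By (3), this applies to (5).

Define the *slack* $\nu(y,\delta)$ by subtracting from each probability block of $F(y)+\delta y$ its smallest entry. The subtraction does not affect inner products with differences of states.

By (5), the point $y=z(\varepsilon,\delta)$ minimizes a linear function on $Z_\varepsilon$. Hence all probability above the floor lies on the smallest entries. Also, the entries in multiplier coordinates are nonnegative, and they vanish where the multiplier is positive. For $\nu=\nu(y,\delta)$ this says

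$$
\nu\ge0,\qquad\langle\nu,y-\varepsilon\rangle=0. \tag{6}
$$

Together with (3), this gives

$$
\langle F(z),z-y\rangle=\langle\nu,z-\varepsilon\rangle-\delta\langle y,z-y\rangle\qquad\text{for all }z\in Z. \tag{7}
$$

### B. Parametrization by the Ratio $\varepsilon/\delta$

Fix a box $\Theta=[0,\vartheta^+]^N$. Choose $h_0\in(0,1]$ so that $h_0\vartheta^+$ is less than every entry of $\hat p$. Put

$$
Y_\delta(\vartheta):=z(\delta\vartheta,\delta),\qquad\vartheta\in\Theta,\quad0<\delta\le h_0.
$$

*Lemma 3:* There are constants $\Lambda$ and $L$, independent of $\delta$, such that $Y_\delta$ is $L$-Lipschitz and its multipliers are at most $\Lambda$.

*Proof:* Let $y=z(\varepsilon,\delta)$ with $\varepsilon=\delta\vartheta$. Taking $z=\hat z:=(\hat p,0)$ in (7) gives

$$
\langle F(\hat z),y-\hat z\rangle\le\delta\langle y,\hat z-y\rangle\le\|\hat z\|^2/4.
$$

The left side is a bounded term plus $\sum_{k,l}r_k\lambda^{k,l}[b^{k,l}-Q^{k,l}(\hat p)]$, where the $\lambda^{k,l}$ are the multipliers of $y$. By A3, these multipliers are bounded.

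On the resulting bounded set of states, $\nu$ is Lipschitz in the state and in $\delta\in[0,1]$, with some constant $L$. Let $y'=z(\varepsilon',\delta)$, where $\varepsilon'=\delta\vartheta'$, and let $\nu'$ be its slack. By (3) and (6),

$$
\delta\|y-y'\|^2=\langle\nu-\nu',y-y'\rangle\le\langle\nu-\nu',\varepsilon-\varepsilon'\rangle\le L\delta\|y-y'\|\,\|\vartheta-\vartheta'\|.\qquad■
$$

By the Arzelà–Ascoli theorem, there is a sequence $h_j\to0$ along which $Y_{h_j}$ converges uniformly to an $L$-Lipschitz map $Y_0:\Theta\to Z$. For $x=Y_0(\vartheta)$ and $\mu=\nu(x,0)$, passing to the limit in (6) and (7) gives

$$
\mu\ge0,\qquad\langle F(z),z-x\rangle=\langle\mu,z\rangle\qquad\text{for all }z\in Z. \tag{8}
$$

By (3), $\langle F(x),z-x\rangle\ge0$ on $Z$. These are the Kuhn–Tucker conditions of the players' linear programs, so $x$ is a Nash equilibrium together with its multipliers.

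### C. The Chord

*Lemma 4:* For every $\rho>0$ there is $h\in(0,h_0]$ with the following property. For $\vartheta\in\Theta$ and $0<\delta\le h$, put $\varepsilon:=\delta\vartheta$ and

$$
y=y(\vartheta,\delta):=\Big(1-\frac\delta h\Big)Y_0(\vartheta)+\frac\delta h\,Y_h(\vartheta). \tag{9}
$$

Then $y\in Z_\varepsilon$, and there is a vector $s\ge0$ such that

$$
\langle F(z)+\delta z,z-y\rangle\ge\langle s,z-\varepsilon\rangle+\frac\delta2\big(\|z-y\|^2-\rho\big)\qquad\text{for all }z\in Z. \tag{10}
$$

The entries of $s$ in the $k$th probability block are at most $2(\sigma^k+\Lambda\sum_l\sigma^{k,l}+\delta)$.

*Proof:* Take $h=h_j$ and $t=\delta/h$. Let $x=Y_0(\vartheta)$ and $w=Y_h(\vartheta)$, with slacks $\mu=\nu(x,0)$ and $\nu=\nu(w,h)$. Set $s:=(1-t)\mu+t\nu$.

Since $x\ge0$ and $w\ge h\vartheta$, we have $y\ge\varepsilon$. In a probability block, a slack is at most twice the largest modulus of the entries from which it is formed. This gives the bound on $s$, because $th=\delta$.

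Add $1-t$ times the identity in (8) to $t$ times (7), the latter written for $w$:

$$
\langle F(z),z-y\rangle=\langle s,z-\varepsilon\rangle+\delta\langle s-\nu,\vartheta\rangle-\delta\langle w,z-w\rangle.
$$

Now add $\delta\langle z,z-y\rangle$ to both sides and use

$$
2\langle z,z-y\rangle-2\langle w,z-w\rangle=\|z-y\|^2+\|z-w\|^2+\|w\|^2-\|y\|^2.
$$

Dropping $\|z-w\|^2$, we obtain (10) with $\rho$ replaced by $\|y\|^2-\|w\|^2+2\langle\nu-s,\vartheta\rangle$. This quantity tends to zero uniformly as $j\to\infty$, since $\|y-w\|\le\|x-w\|$ and $\|s-\nu\|\le\|\mu-\nu\|$ do. Take $j$ large. ■

For fixed $h$, the map (9) is Lipschitz in $(\vartheta,\delta)$, and its multipliers are at most $\Lambda$.

## V. LEARNING ALGORITHM

### A. Bush–Mosteller Reinforcement With a Threshold

The sequences $\gamma_n^k,\alpha_n,\delta_n,\varepsilon_n^k,\lambda_n^+$ are positive and deterministic, with $\gamma_n^k\le1$ and $\varepsilon_n^k<1/N_k$. Start from any state whose multipliers are at most $\lambda_1^+$. Let $e_i$ be the $i$th unit vector and $e$ the vector of ones.

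*Step 1:* Player $k$ draws $i=i_n^k$, observes the outcome, and forms

$$
\tilde\xi_n^k:=\xi_n^k-\delta_np_n^k(i)-\sum_l\lambda_n^{k,l}\eta_n^{k,l},\qquad
G_n^k:=\sigma^k+\lambda_n^+\sum_l\sigma^{k,l}+\delta_n. \tag{11}
$$

*Step 2:* With $a_n^k:=\varepsilon_n^k/(4G_n^k)$, the normalized response is

$$
\zeta_n^k:=\begin{cases}a_n^k\,(3G_n^k-\tilde\xi_n^k)/p_n^k(i),&p_n^k(i)\ge\varepsilon_n^k,\\[2pt]0,&p_n^k(i)<\varepsilon_n^k.\end{cases} \tag{12}
$$

*Step 3:* The state is updated as in [1, (33), (35)]:

$$
p_{n+1}^k=p_n^k+\gamma_n^k\Big[e_i-p_n^k+\zeta_n^k\,\frac{e-N_ke_i}{N_k-1}\Big], \tag{13}
$$

$$
\lambda_{n+1}^{k,l}=\Big[\lambda_n^{k,l}-\alpha_n\big(\delta_n\lambda_n^{k,l}-\eta_n^{k,l}+b^{k,l}\big)\Big]_0^{\lambda_{n+1}^+}. \tag{14}
$$

The last bracket denotes clipping to $[0,\lambda_{n+1}^+]$. The step $\alpha_n$, written $\gamma_n^\lambda$ in [1], is tied to the correction factors by

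$$
\alpha_n=\frac{\gamma_n^ka_n^kN_k}{N_k-1},\qquad k=\overline{1,N}. \tag{15}
$$

Since $|\tilde\xi_n^k|\le G_n^k$, we have $\zeta_n^k\in[0,1]$. Thus $p_{n+1}^k$ is a convex combination of $p_n^k$, $e_i$, and $(e-e_i)/(N_k-1)$, and the state $z_n$ stays in $Z$. Probabilities may fall below the floor.

### B. The Mean Increment

Let $\Delta_n$ be the increment of $z_n$ before clipping. Put $f_n:=F(z_n)+\delta_nz_n$ and $\gamma_n:=\max_k\gamma_n^k$. Below, $C$ denotes deterministic constants independent of $n$.

*Lemma 5:* There is a vector $B_n$, whose entries are at least $2G_n^k$ where $p_n^k(i)<\varepsilon_n^k$ and zero elsewhere, such that

$$
\langle E_n\Delta_n,z_n-y\rangle=-\alpha_n\langle f_n-B_n,z_n-y\rangle\qquad\text{for all }y\in Z. \tag{16}
$$

If $\delta_n\le1$ and the multipliers of $y$ are at most $\lambda_n^+$, then

$$
\|\Delta_n\|\le C\gamma_n,\qquad|\langle\Delta_n-E_n\Delta_n,z_n-y\rangle|\le C\gamma_n. \tag{17}
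$$

*Proof:* In the multiplier coordinates, $E_n\Delta_n=-\alpha_nf_n$ by A1.

Consider a probability block, omitting $k$ and $n$. We have $|f(i)|\le G$, and the mean of $\tilde\xi$ given the history and the player's action $i$ is $-f(i)$. Set $B(i):=3G+f(i)$ if $p(i)<\varepsilon$, and $B(i):=0$ otherwise. Then (12) gives

$$
E_n\{\zeta e_{i_n}\}=a(3Ge+f-B).
$$

By (13) and (15), the mean increment is $-\alpha(f-B)$ plus a multiple of $e$. Since $e$ is orthogonal to differences of distributions, (16) follows.

The probability blocks contribute $O(\gamma_n)$ to both quantities in (17). In a multiplier coordinate, the increment is $O(\alpha_nG_n^k)$. Its centered part is at most $2\alpha_n\sigma^{k,l}$ in modulus and is multiplied by a number of modulus at most $\lambda_n^+$. Both bounds follow, since $\alpha_nG_n^k\le\gamma_n^k$ by (15). ■

## VI. CONVERGENCE ANALYSIS

### A. Convergence With Probability One

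We need a standard fact about real sequences (compare [12]).

*Lemma 6:* Suppose that $u_{n+1}\le(1-\beta_n)u_n+\beta_nc_n+d_n$, where $\beta_n\in[0,1]$, $\sum\beta_n=\infty$, and $\sum d_n$ converges. Then $\limsup u_n\le\limsup c_n$.

*Proof:* Take $c>\limsup c_n$ and put $v_n:=u_n-c+\sum_{m\ge n}d_m$. For large $n$ we have $v_{n+1}\le(1-\beta_n)v_n$, so $\limsup v_n\le0$. ■

*Theorem 7 (Corrected Form of [1, Th. 17]):* Let the game be diagonal concave and satisfy A1–A4, and let the players use (11)–(15). Put

$$
\vartheta_n:=\varepsilon_n/\delta_n,\qquad\kappa_n:=|\delta_{n+1}-\delta_n|+\|\vartheta_{n+1}-\vartheta_n\|.
$$

Suppose that

1) $\delta_n\to0$, the sequence $\vartheta_n$ is bounded, and $\lambda_n^+\to\infty$;
2) $\sum_n\alpha_n\delta_n=\infty$;
3) $\sum_n\big[\gamma_n^2+\kappa_n^2/(\alpha_n\delta_n)\big]<\infty$.

Then

$$
\|z_n-z(\varepsilon_n,\delta_n)\|\xrightarrow{a.s.}0. \tag{18}
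$$

Moreover, the distance from $p_n$ to the set of Nash equilibria tends to zero almost surely. If $\vartheta_n$ converges, then $p_n$ converges almost surely to a single Nash equilibrium.

Statement (18) is the conclusion of [1, Th. 17], multipliers included. Our $\kappa_n$ is at most a constant times that of [1, (28)], and no sequence is required to be monotone.

*Proof:* Choose $\Theta$ containing every $\vartheta_n$. Fix $\rho>0$ and take $h$ from Lemma 4. We work from a stage after which $\delta_n\le h$ and $\lambda_n^+\ge\Lambda$. Put

$$
y_n:=y(\vartheta_n,\delta_n),\qquad U_n:=\|z_n-y_n\|^2,\qquad\beta_n:=\alpha_n\delta_n\le1.
$$

We apply (10) twice.

First take $z=z(\varepsilon_n,\delta_n)$. The left side of (10) is nonpositive by (5), and $\langle s,z-\varepsilon_n\rangle\ge0$. Hence

$$
\|z(\varepsilon_n,\delta_n)-y_n\|^2\le\rho. \tag{19}
$$

Next take $z=z_n$. In coordinates where $z_n<\varepsilon_n$ we have $s\le2G_n^k\le B_n$. In all other coordinates, $s\ge0=B_n$. Since also $y_n\ge\varepsilon_n$,

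$$
\langle s,z_n-\varepsilon_n\rangle\ge\langle B_n,z_n-\varepsilon_n\rangle\ge\langle B_n,z_n-y_n\rangle.
$$

Thus (10) and (16) give $2\langle E_n\Delta_n,z_n-y_n\rangle\le-\beta_n(U_n-\rho)$. Clipping does not increase the distance to $y_n$, so

$$
\|z_{n+1}-y_n\|^2\le(1-\beta_n)U_n+\beta_n\rho+m_n+C\gamma_n^2.
$$

Here $m_n:=2\langle\Delta_n-E_n\Delta_n,z_n-y_n\rangle$ is a martingale difference, and $|m_n|\le C\gamma_n$ by (17).

By (9), $\|y_{n+1}-y_n\|\le C\kappa_n$, where $C$ may depend on $\rho$. The inequality $\|a+b\|^2\le(1+\beta_n/2)\|a\|^2+(1+2/\beta_n)\|b\|^2$ now yields

$$
U_{n+1}\le\Big(1-\frac{\beta_n}2\Big)U_n+\frac{\beta_n}2\,3\rho+\Big(1+\frac{\beta_n}2\Big)m_n+C\Big(\gamma_n^2+\frac{\kappa_n^2}{\beta_n}\Big). \tag{20}
$$

By condition 3, the last term is summable, and the partial sums of $(1+\beta_n/2)m_n$ form an $L^2$-bounded martingale. They therefore converge almost surely. Lemma 6 gives $\limsup U_n\le3\rho$ almost surely. Combining this with (19) and letting $\rho$ run through $1,1/2,1/3,\dots$ proves (18).

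Finally, $\|y_n-Y_0(\vartheta_n)\|\to0$ by (9), so the same bound gives $\|z_n-Y_0(\vartheta_n)\|\to0$ almost surely. The remaining assertions follow because $Y_0$ is continuous and its values are equilibria. ■

### B. Design Parameters and Mean Square Convergence

*Corollary 8:* For the game and procedure of Theorem 7, take

$$
\varepsilon_n^k=\varepsilon_0^kn^{-\varepsilon},\qquad\delta_n=\delta_0n^{-\delta},\qquad\lambda_n^+=\lambda_0^++n^\lambda\ln n,
$$

and factors $\gamma_n^k\asymp n^{-\gamma}$ satisfying (15). Then (18) holds whenever the exponents satisfy

$$
\gamma>1/2,\qquad\varepsilon\ge\delta>0,\qquad\lambda\ge0,\qquad\gamma+\varepsilon+\delta+\lambda\le1.
$$

*Proof:* For some $c>0$ and all large $n$, we have $\alpha_n\delta_n\ge c/(n\ln n)$ and $\kappa_n=O(n^{-1-c})$. Conditions 1–3 follow. ■

This is the whole range of exponents stated for almost sure convergence in [1, Cor. 19], including its boundary.

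*Corollary 9:* If condition 3 of Theorem 7 is replaced by $\gamma_n^2/(\alpha_n\delta_n)+\kappa_n^2/(\alpha_n\delta_n)^2\to0$, then $E\|z_n-z(\varepsilon_n,\delta_n)\|^2\to0$.

*Proof:* Take expectations in (20), apply Lemma 6 with $d_n=0$, use (19), and let $\rho\to0$. ■

## VII. COUNTEREXAMPLES TO THE PRINTED STATEMENT

### A. The Printed Normalization

Consider a player with two actions, and omit the index $k$. Put $\tau:=\varepsilon_{n+1}$. Formulas [1, (31), (32)] read

$$
\zeta_n=1-\frac{\omega_n}{p_n(i)},\qquad
\omega_n:=\tau^2+\frac{\tau(1-\tau)}2\Big(1+\frac{\tilde\xi_n}{G_n}\Big)\in[\tau^2,\tau]. \tag{21}
$$

*Proposition 10:* Let this player start from $(1/2,1/2)$ and use (21) in place of (12). Suppose that A2 holds, $1/3\ge\varepsilon_n\downarrow0$, $\gamma_n\le1/2$, $\sum\gamma_n=\infty$, and $\sum\gamma_n^2<\infty$. Then $p_n\to(1/2,1/2)$ almost surely, whatever the payoffs.

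*Proof:* We first check by induction that both probabilities stay in $[\varepsilon_n,1-\varepsilon_n]$. If the chosen action has probability $x\in[\tau,1-\tau]$, its new probability is $x'=(1-\gamma_n)x+\gamma_n\omega_n/x$. On one side,

$$
x'-\tau\ge(x-\tau)(1-\gamma_n-\gamma_n\tau/x)\ge0.
$$

On the other side, $x'\le(1-\gamma_n)x+\gamma_n\tau/x$. This bound is convex in $x$ and is at most $1-\tau$ at both ends of the interval. The induction is complete.

Put $x_n:=p_n(1)$. Then $|x_{n+1}-x_n|\le\gamma_n$, and averaging over the two actions gives

$$
E_nx_{n+1}-\tfrac12=(1-2\gamma_n)\big(x_n-\tfrac12\big)+\gamma_n\theta_n,\qquad|\theta_n|\le\varepsilon_{n+1}.
$$

The martingale $\sum(x_{n+1}-E_nx_{n+1})$ is $L^2$-bounded and hence converges. Apply Lemma 6 to $\pm(x_n-1/2)$. ■

The game of Example 1 satisfies A1–A4 and has $W_r\equiv0$. Take all the bounds $\sigma$ equal to $1$, and use the exponents recommended in [1]:

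$$
\gamma_n^k=\tfrac12n^{-2/3},\qquad\varepsilon_n^k=\delta_n=\tfrac14n^{-1/6},\qquad\lambda_n^+=1+\ln n. \tag{22}
$$

Then $\gamma_n^\lambda\asymp n^{-5/6}/\ln n$ and $\gamma_n^\lambda\delta_n\asymp1/(n\ln n)$. The quantity $\kappa_n$ of [1, (28)] is of order $n^{-7/6}$. (Where [1, Th. 17] repeats this definition, $\varepsilon_n\delta_n$ is a misprint for $\varepsilon_n\delta_n^{-1}$.)

All hypotheses of [1, Th. 17] therefore hold. Yet the regularized equilibrium strategy is $(1-\varepsilon_n,\varepsilon_n)$, while $p_n^k\to(1/2,1/2)$. The error is in the last equality of [1, (42)], which omits the term $p_n^k$ contributed by the leading $1$ in (21).

Removing that term alone would not suffice. An exact gradient mean would raise $E\,p_n^k(1)$ by at least $\alpha_n(1-\delta_n)/2$ at every stage. This is impossible for a probability when $\sum\alpha_n=\infty$. The threshold in (12) supplies the necessary correction near the boundary.

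### B. The Other Restrictions

*Example 11 (Coupled Constraints):* Take two players in Example 1, and give player 1 the constraint $p^2(1)\le1/2$. Assumptions A1–A3 and diagonal concavity still hold. There is no Nash equilibrium, because the only best reply of player 2 violates this constraint. Under (22), the regularized multiplier is $(1/2-\varepsilon_n)/\delta_n\asymp n^{1/6}$, whereas (14) keeps the actual multiplier at most $1+\ln n$. Thus (18) fails however the probabilities are updated.

*Remark 12:* The parameter requirements of Section I-B cannot simply be omitted either.

1) If the players have unrelated steps, divergence of a sum over all players is not enough. In Example 1, a player who starts from $(1/2,1/2)$ and has $\sum_n\gamma_n^k<1/4$ never reaches $p_n^k(1)=3/4$.

2) A constant bound $\lambda_n^+$ below a limiting equilibrium multiplier contradicts (18). The proof of Theorem 7 needs only $\lambda_n^+\ge\Lambda$ for large $n$.

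3) The printed condition 3 contains $\alpha_n^2$ where ours contains $\gamma_n^2$, and this is too weak for (12). Take zero payoffs in Example 1, with $\gamma_n^k=n^{-0.3}$, $\varepsilon_n^k=\delta_n=n^{-0.3}/4$, and $\lambda_n^+=1+\ln n$. The printed conditions hold, and the target of $x_n=p_n^k(1)$ is $1/2$. For large $n$ and $x_n\in[1/4,3/4]$, the increment has modulus at least $\gamma_n/8$ and mean $-\alpha_n\delta_n(x_n-1/2)=o(\gamma_n^2)$. The bounded variable $(x_n-1/2)^2$ then gains at least $\gamma_n^2/128$ in conditional mean. Since $\sum\gamma_n^2=\infty$, stopping at the exit time shows that $x_n$ lies outside $[1/4,3/4]$ infinitely often, almost surely.

## VIII. CONCLUSION

The main theorem of [1] fails as printed. Its conclusion holds for the thresholded normalization (12) in diagonal concave games satisfying A1–A4, under the parameter conditions of Theorem 7. The proof rests on one inequality, (10), obtained by averaging two equilibrium conditions. It is applied once to the regularized equilibrium and once to the players' state. Because the chord is chosen by compactness, the argument gives no convergence rate, and the rate stated in [1, Th. 20] is not claimed here.
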